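# Observation Packs and Discrimination Trees: A Tight Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observation packs are a common abstraction of the data structures used to learn finite automata from queries. We ask how much smaller a pack can be than every discrimination tree for the same language. For languages with $n$ states, the largest ratio is $\Theta(n)$ if we count distinct examples, $\Theta(\log n)$ if we measure the largest component, and $\Theta(\log n/\log\log n)$ if we add up the components. For the largest component we also find the leading constant: components of at most $w$ words yield a tree of depth about $w\log_2(n/w)$, and this cannot be improved.

## 1 Introduction

Balcázar, Díaz, Gavaldà, and Watanabe [BDGW97] explained the algorithms for learning deterministic finite automata (dfa) through a single object, the observation pack. A pack only has to hold, for each two states, an experiment that tells them apart. Its implementations are more rigid. Observation tables [Ang87, RS93] apply every experiment to every state, and discrimination trees [KV94, IHS14] arrange the experiments in a hierarchy. Since every table contains a tree, trees are the more economical of the two.

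It is natural to ask what the hierarchy costs. Can a language have a pack much smaller than all its trees? The question applies also to the $L^{\#}$ algorithm [VGRW22], which requires only pairwise witnesses, and to the separating families of conformance testing [YL95]. The known lower bounds [BDGW97, KGV23] do not answer it, since they concern the cost of learning rather than the smallest structure that a language admits.

We give tight answers for three measures. In the number of examples, the gap is as large as it could be: a simple finite language has a pack with $O(n)$ examples, while all its trees have $\Omega(n^2)$. The saving comes from words shared by many components. If each component pays for its own words, trees lose only a factor $\Theta(\log n)$ on the largest component, and a factor $\Theta(\log n/\log\log n)$ on the average one.

The closest earlier work is in Boolean complexity. Once we forget that experiments are words, a pack is an unambiguous DNF formula and a discrimination tree is a decision tree. Separations between these were given in [GPW18, ABK16, BBGJK21], with polylogarithmic losses, and an optimal quadratic separation in [Pab26]. So we do not claim as new the mere order of the gap for the largest component. Our contribution there is the exact leading constant over essentially the whole range of parameters. For the average component, we adapt the cheat sheets of [ABK16] so that only a constant factor is lost, although the tree has to handle just one input per term. The linear gap has no Boolean counterpart, because it depends on concatenation.

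Note that we compare data structures on a given language. We do not improve the worst-case query complexity of learning.

## 2 Preliminaries

The empty word is $\lambda$, and logarithms are in base 2. The *states* of a regular language $T$ are those of its minimum dfa, including the sink if there is one. We assume there are at least two. A state *accepts* a word if that word leads from it to a final state.

Following [BDGW97], a *pack* for $T$ consists of a finite set $S$ of *access strings* and, for each $s\in S$, a finite set $E_s$ of *experiments* containing $\lambda$. For all $s\neq s'$ there must be some $e\in E_s\cap E_{s'}$ such that exactly one of $se$ and $s'e$ is in $T$. The words $se$ with $e\in E_s$, labeled by their membership in $T$, form the *component* of $s$. Components may overlap. Different access strings reach different states, and the pack is *complete* if they reach all of them.

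We measure a pack in three ways:

- Its number of *examples* is the number of distinct words in its components. This is how many membership queries it takes to confirm its labels.
- Its *width* is $\max_s|E_s|$. This bounds the cost of checking that a word behaves like a given access string.
- Its *size* is $\sum_s|E_s|$.

A *discrimination tree* is a binary tree with experiments at the internal nodes, $\lambda$ at the root, and access strings at the leaves. Below a node labeled $e$, the string $s$ lies on the positive side exactly when $se\in T$. It is a pack, in which $E_s$ consists of the experiments on the path to $s$. Its width is therefore its depth, and its size is the sum of the depths of its leaves.

A pack is *total* if every assignment of labels to the experiments agrees, on some $E_s$, with the labels of that component. No word can escape a total pack, so it is always closed in the sense of [BDGW97]. Trees are total.

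For each measure, we divide its minimum over the complete trees of $T$ by its minimum over the complete packs of $T$. The *gap* is the largest such ratio among languages with at most $n$ states.

## 3 Sharing Examples

A complete pack contains its $n$ access strings, and a tree with $n$ leaves has at most $n^2$ examples. Up to constant factors, both extremes occur in one language.

The idea is that access strings $a^i$ and experiments $a^j$ produce only linearly many words, and the same holds for $b^i$ and $b^j$. A pack can give each family of states the experiments that are cheap for it. A tree must apply the same experiments to both families for as long as it has not separated them.

**Theorem 3.1** *For $N\ge2$, the language $T_N=\{a^ib^j \mid i+j=N\}$ has $2N+1$ states and a complete pack with $7N-2$ examples. Every complete discrimination tree for it has at least $N(N-1)/2$ examples.*

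*Proof.* Besides the final state and the sink, there are two kinds of states:

- For $0\le i<N$, the state $p_i$ is reached only by $a^i$. It accepts the words of $a^*b^*$ of length $N-i$.
- For $0<i<N$, the state $q_i$ is reached by the words of $a^*b^*b$ of length $i$. It accepts only $b^{N-i}$.

For the pack, take the access strings $a^i$ for $0\le i\le N+1$, and $b^i$ for $0<i<N$. The examples are
$$a^t\quad(0\le t\le 2N+1),\qquad b^t\quad(1\le t\le 2N-1),$$
$$a^ib^{N-i},\quad b^ia^{N-i},\quad a^{N+1}b^{N-i}\qquad(0<i<N).$$
The component of $s$ consists of all the examples that begin with $s$. The following table gives an experiment for each pair. In each line both resulting words are examples, and only the first is in $T_N$.

| First string | Second string | Experiment |
|---|---|---|
| $a^i$ | $a^j$, $j>i$ | $a^{N-i}$ |
| $b^i$ | $b^j$, $j>i$ | $b^{N-i}$ |
| $a^i$, $i\le N$ | $b^j$, $j\ne i$ | $b^{N-i}$ |
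| $a^i$ | $b^i$ | $a^{N-i}$ |
| $b^i$ | $a^{N+1}$ | $b^{N-i}$ |

Now take any complete tree, with any access strings, and follow the path of the sink, on which all answers are negative. Call an experiment *useful* if some $p_i$ or $q_i$ accepts it. A useful experiment is a nonempty word of $a^*b^*$, accepted by at most one state of each kind. Every $p_i$ must leave the path, so the path carries at least $N$ different useful experiments. The $j$-th of them, $e_j$, is applied to at least $N-j$ states of each kind.

If $e_j$ begins with $b$, count the examples $a^ie_j$ given by the states of the first kind. These words lie in $a^*b^*$, and the first $b$ shows where the experiment starts. If $e_j$ begins with $a$, count the examples $se_j$ given by the states of the second kind. Each of these words contains the factor $ba$ exactly once, and this again shows where the experiment starts. Thus no word is counted twice, and there are at least $\sum_{j=1}^{N}(N-j)=N(N-1)/2$ examples. □

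In particular, any learner that ends with a complete tree or table holds quadratically many examples of $T_N$, however helpful its teacher was. Yet fewer than $3.5n$ examples prove that $T_N$ needs $n=2N+1$ states.

## 4 Packs as Families of Cubes

Width and size take no account of shared words, so they can be studied in a simpler setting.

Let $X$ be a finite set of *coordinates*. A *cube* is a partial map from $X$ to $\{0,1\}$, and its width is the cardinality of its domain. Two cubes *clash* if they give opposite values to some coordinate.

**Definition 4.1** *An* abstract pack *is a family of pairwise clashing cubes $Q_s$, each with a* row *$r_s\in\{0,1\}^X$ that extends it. Its width and size are the maximum and the sum of the widths of its cubes. It is* total *if every vector in $\{0,1\}^X$ extends one of the cubes.*

A *tree* for a set of rows is a decision tree on the coordinates in which each leaf is reached by exactly one row. Its size is the sum of the depths of the rows. Any decision tree that separates the rows can be pruned to this form without increasing any depth.

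A complete pack for $T$ gives an abstract pack: the coordinates are the experiments, $r_s(e)=1$ when $se\in T$, and $Q_s$ is the restriction of $r_s$ to $E_s$. A tree for these rows becomes a discrimination tree if we first test $\lambda$ and then prune. This adds at most 1 to each depth.

### 4.1 From Cubes to Languages

Conversely, every abstract pack occurs in a language that offers no better experiments.

**Lemma 4.2** *Consider an abstract pack with $R$ rows, width $w$, and size $\sigma$. Suppose that it has at most $M$ coordinates, where $M\ge2$ is a power of 2, and that all its trees have depth at least $D$ and size at least $\Lambda$.*

*a/ Some language with $R+3$ states has a complete pack of width at most $w+3$, and all its complete trees have depth at least $D$.*

*b/ Some language over three letters, with $n=R(M+1)+M+2$ states, has a complete pack of width at most $w+\log M+4$ and size at most $(M+1)\sigma+n(\log M+4)$. This pack is total if the abstract pack is. All complete trees for the language have depth at least $D$ and size at least $M\Lambda$.*

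*Proof.* For a/, use a letter $c_s$ for each row, a letter for each coordinate, and a letter $\#$. The language consists of all the words $c_s\#$ and the words $c_sx$ with $r_s(x)=1$. The experiment $\lambda$ singles out the final state, and $\#$ singles out the states reached by the letters $c_s$. The cubes separate these from each other, and any fixed word $c_s\#$ separates the initial state from the sink. On the states reached by the $c_s$, every experiment is either constant or a coordinate. So every complete tree prunes to a tree for the rows.

For b/, pad the rows with zeros so that $X=\mathbb Z_M$, and index them by $\mathbb Z_R$. Let $(\beta_j)_{j\in\mathbb Z_M}$ be a de Bruijn sequence, that is, a cyclic sequence in which each string of $\log M$ bits occurs exactly once. The states are $p_s$, $q_{s,j}$, $t_j$, one final state $f$, and a sink. The initial state is $p_0$. The transitions are as follows, and all those not listed go to the sink.

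| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $p_s$ | $p_{s+1}$ | $q_{s,0}$ | |
| $q_{s,j}$ | $q_{s,j+1}$ | $t_j$ | $f$, if $r_s(j)=1$ |
| $t_j$ | $t_{j+1}$ | $f$ | $f$, if $\beta_j=1$ |

All states are reachable. Give each state the experiments $\lambda,b,bb,bbb$, up to the first one that it accepts. This distinguishes the five kinds of states. Then add:

- for $t_j$, the experiments $a^ic$ with $0\le i<\log M$, which determine $j$;
- for $q_{s,j}$, the experiments $ba^ic$ with $0\le i<\log M$, which determine $j$, and $a^{(x-j)\bmod M}c$ for each $x$ in the domain of $Q_s$;
- for $p_s$, the experiments $ba^xc$ for each $x$ in the domain of $Q_s$.

The result is a decision tree with copies of the abstract pack attached at $M+1$ of its leaves. Each copy uses experiments that do not occur above it. Hence it is a complete pack with the stated width and size, and it is total if the abstract pack is.

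For fixed $j$, an experiment $a^ic$ acts on the states $q_{s,j}$ as the coordinate $i+j$, and every other experiment is constant on them. So a complete tree prunes to a tree for the rows, once for each of the $M$ values of $j$. □

### 4.2 From a Pack to a Tree

Both upper bounds rest on a counting argument that goes back to Yannakakis [Yan91]. Given a set of rows, fix a majority value for each coordinate, breaking ties arbitrarily. Call the other value its minority value.

**Lemma 4.3** *Given $\nu\ge2$ rows whose cubes have width at most $w$, there is a set of at most $w$ coordinates such that at least $(\nu-1)/2$ of the rows take a minority value on one of them.*

*Proof.* For each two cubes choose a coordinate where they clash, and say that the one with the majority value wins. Some cube wins at least $(\nu-1)/2$ times. Take its domain. □

**Theorem 4.4** *If a language with at most $n$ states has a complete pack of width $w\le n$, then it has a complete tree of depth at most $w\log(n/w)+2w$.*

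*Proof.* Query the coordinates given by Lemma 4.3. An outcome that includes a minority value leaves at most $\nu/2$ rows, and the remaining outcome leaves at most $(\nu+1)/2$. So $w$ queries at least halve $\nu-1$. After $\lceil\log(n/w)\rceil$ rounds we have $\nu\le w$, and $w-1$ further queries suffice. Add one for the root. □

On average we can do better, because a rare answer carries many bits. We combine this familiar entropy count (compare [Heg95, LLM20]) with a doubling argument that handles components of unequal cardinality.

**Theorem 4.5** *If a language with $n$ states has a complete pack of size at most $nw$, where $2\le w\le n$, then it has a complete tree of size $O(nw\log n/\log w)$.*

*Proof.* Consider first $\nu$ rows whose cubes all have width at most $W$. By Lemma 4.3, every subset of two or more of them has a coordinate whose minority fraction is at least $1/(4W)$. Build a tree from such coordinates. Suppose that the internal node $v$ is reached by $\nu_v$ rows and has minority fraction $\mu_v$. With $H$ the binary entropy function, the sum $\sum_v\nu_vH(\mu_v)$ telescopes to $\nu\log\nu$. Since $H(\mu_v)\ge\log(4W)/(4W)$, the average depth $\sum_v\nu_v/\nu$ is at most $4W\log\nu/\log(4W)$.

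For the given pack, grow a tree in phases $j=0,1,\dots$ Put $W_j=2^jw$ and $A_j=4W_j\log n/\log w$. In phase $j$, a row is *light* if its cube has width at most $W_j$. Below each leaf that still holds several rows, attach the tree just described for its light rows, if it has any, cut off at depth $4A_j$. Below each resulting leaf with exactly one light row $r_s$, query the domain of $Q_s$. This isolates $r_s$ from all other rows, light or not.

The phase adds at most $5A_j$ to any depth. By Markov's inequality, it isolates at least three quarters of the light rows that were not yet isolated. Let $u_j$ be the number of rows not isolated when phase $j$ begins, and $g_j$ the number of rows that are not light in it. Then $u_{j+1}\le u_j/4+g_j$, so the process ends. The bound on the size of the pack gives $\sum_j2^jg_j\le2n$. Hence $U=\sum_j2^ju_j$ satisfies $U\le n+U/2+4n$, that is, $U\le10n$. The size of the tree is at most $\sum_j5A_ju_j\le50A_0n$, plus $n$ for the root. □

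## 5 Narrow Packs

We now show that Theorem 4.4 has the right constant. As in [Pab26], we distribute rows and coordinates among buckets, and make rows of different buckets clash through a contest between each two buckets. To obtain the exact constant, the contest must cost each participant about one coordinate, and a query must do little more than halve one bucket.

### 5.1 A Contest

A *field* is a copy of $\mathbb N\times\{1,\dots,L\}$, whose first entry we call the *level*. Fix a tournament on $\{1,\dots,L\}$. A *ticket* is a pair $(\rho,x)$ with $\rho\ge0$ and $1\le x\le L$. It determines two subsets of a field:
$$\mathrm{One}(\rho,x)=\{(\rho,y)\mid y=x\text{ or }x\text{ beats }y\},$$
$$\mathrm{Zero}(\rho,x)=\{(\rho,x)\}\cup\{(\rho',y)\mid\rho'<\rho\}.$$

For any two tickets, the set Zero of one meets the set One of the other. Indeed, if $\rho<\rho'$, then $(\rho,x)$ lies in $\mathrm{One}(\rho,x)\cap\mathrm{Zero}(\rho',x')$. If the levels agree, we may assume that $x$ equals or beats $x'$, and then $(\rho,x')$ lies in that intersection.

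Note that $|\mathrm{Zero}(\rho,x)|=1+L\rho$. Most tickets will have level 0. The higher levels ensure that no small set meets all the sets One.

**Lemma 5.1** *For every $\theta>0$ there are $L$, a tournament, and a distribution on tickets, with $\rho$ geometrically distributed, such that $\mathbb E[L\rho]\le\theta/2$ and, for every finite subset $Z$ of a field,*
$$\Pr[\mathrm{One}(\rho,x)\cap Z=\emptyset]\ge2^{-(1+3\theta)|Z|}.$$

*Proof.* Take $d$ large in terms of $\theta$, and let $L=d^32^d$. Following Erdős [Erd63], choose the tournament at random. For a set $Y$ of at most $d$ vertices, the number of vertices beaten by all of $Y$ is binomial with parameters $L-|Y|$ and $2^{-|Y|}$. By Chernoff's bound, it is less than $2^{-|Y|-\theta}L$ with probability $e^{-\Omega(d^3)}$. There are $2^{O(d^2)}$ sets $Y$, so we can fix a tournament in which this never happens.

Let $\eta=2^{-(1+\theta)d}$. Choose $x$ uniformly and, independently, the level $\rho$ with probability $(1-\eta)\eta^\rho$. For large $d$ we have $\mathbb E[L\rho]=L\eta/(1-\eta)\le\theta/2$ and $1-\eta\ge2^{-\theta}$.

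The inequality is trivial if $Z$ is empty. Otherwise, let $i$ be the first level in which $Z$ has at most $d$ elements, say $z$ of them. Then $|Z|\ge id+z$. A ticket of level $i$ avoids $Z$ if its vertex is beaten by those $z$ vertices. This has probability at least
$$(1-\eta)\eta^i2^{-z-\theta}\ge2^{-2\theta-(1+\theta)|Z|}\ge2^{-(1+3\theta)|Z|}.\qquad\square$$

### 5.2 Filling the Buckets

In the next lemma, the hidden constants depend only on $\theta$.

**Lemma 5.2** *Fix $0<\theta<1/10$. For all large $N$ there is $J=\Theta(\log N)$ with the following property. For every positive multiple $K$ of $J$, some abstract pack has $KN$ rows, $O(K\log^2N)$ coordinates, and width at most $(1+\theta)K+O(\log N)$, while all its trees have depth at least $(1-4\theta)(K-1)\log N$.*

*Proof.* Put $J=\lceil c\log N\rceil$, for a large constant $c\ge3$, and $t=\lfloor(1-4\theta)\log N\rfloor$. A *bucket* consists of $J$ fields, numbered from 0, and $J$ *name coordinates*. A *profile* $\pi$ consists of a ticket $\pi_f$ for each field $f$, and a name of $J$ bits. Its *support* consists of the set $\mathrm{One}(\pi_f)$ in each field $f$, together with the coordinates where its name is 1.

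Draw $N$ profiles, with uniform names and with tickets as in Lemma 5.1, all independent. We claim that, with probability tending to 1:

1. The names are distinct.
2. The levels $\rho_f$ of each profile satisfy $\sum_fL\rho_f\le\theta J$.
3. Every set of at most $t$ coordinates of the bucket, with all levels below $J$, is avoided by some support.

The first property fails with probability at most $N^22^{-J}\le1/N$. Geometric variables have exponential moments, so a given profile violates the second with probability $e^{-\Omega(J)}$. This is at most $N^{-2}$ if $c$ is large.

For the third, one support avoids a given set with probability at least $2^{-(1+3\theta)t}\ge N^{\theta-1}$. So the probability that none does is at most $\exp(-N^\theta)$, while there are only $\exp(O(\log N\log\log N))$ sets.

Fix such profiles. By property 2, we may delete all levels from $J$ onward.

Take $K$ disjoint buckets, numbered from 0. For each bucket $i$ and profile $\pi$, form the row that is 1 exactly on the support of $\pi$ in bucket $i$. Its cube is its restriction to:

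- the name coordinates and the support of $\pi$ in bucket $i$;
- for each $i'\ne i$, the set $\mathrm{Zero}(\pi_f)$ in field $f$ of bucket $i'$, where $f=(i+i')\bmod J$.

Two cubes of the same bucket clash on their names. Cubes of buckets $i\ne i'$ use the same field number against each other, so they clash by the property of tickets noted above. For fixed $i$, each $f$ is used at most $K/J$ times. Hence the width is at most
$$J(L+1)+\frac KJ\sum_f(1+L\rho_f)\le J(L+1)+(1+\theta)K.$$

Finally, follow the answers 0 in any tree for these rows. By property 3, every bucket that receives at most $t$ queries on this path has a row that reaches the leaf. Only one row reaches it. So at least $K-1$ buckets receive $t+1$ or more queries each. □

**Theorem 5.3** *For every $\varepsilon>0$ there is $C$ such that the following holds for all integers $n,w\ge2$ with $C\log n\le w\le n/C$. Some language with at most $n$ states has a complete pack of width at most $w$, while all its complete trees have depth at least $(1-\varepsilon)w\log(n/w)$.*

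*Proof.* Assume $\varepsilon<1/2$. Apply Lemma 5.2 with $\theta=\varepsilon/8$ and $N=\lfloor n/(2w)\rfloor$, and with $K$ the largest multiple of $J$ not exceeding $(1-2\theta)w$. Then apply Lemma 4.2 a/.

For large $C$, the language has $KN+3\le n$ states, and its pack has width at most $(1-\theta)w+O(\log n)\le w$. Moreover, $K-1\ge(1-3\theta)w$ and $\log N\ge(1-\theta)\log(n/w)$. The depth is therefore at least $(1-8\theta)w\log(n/w)$. □

The alphabet in this theorem grows with $n$. Over three letters, take instead a fixed $\theta$, $K=J$, and Lemma 4.2 b/. This gives $O(N\log^4N)$ states, a pack of width $O(\log N)$, and trees of depth $\Omega(\log^2N)$.

## 6 Packs of Small Size

The preceding argument produces one long path. To match Theorem 4.5, we need a constant fraction of the rows to lie deep in the tree.

We write the identity of each row on a cheat sheet [ABK16], whose address is easy to verify and hard to find. Two changes avoid the usual logarithmic losses. The address comes from only three searches, each with many possible answers. Also, the sheet is sparse and masked, so that testing a guessed address is expensive. The pack can even be made total.

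**Theorem 6.1** *Let $g,w\ge2$ be integers with $g\log w\le w$. Some language over three letters has $n$ states, with $\log n=\Theta(g\log w)$, and a complete total pack of size $O(nw)$, while all its complete trees have size*
$$\Omega(ngw)=\Omega(nw\log n/\log w).$$

*Proof.* We construct an abstract pack. Put $\ell=\lceil w/g^2\rceil+1$, and let $p$ be least with $\ell^p\ge w^{3g}$.

We first check that $p\ell=O(w)$. If $g^4\le w$, then $\ell\ge\sqrt w$, so $p\le7g$ and $p\ell\le7g(w/g^2+2)=O(w)$. Otherwise $\log w\le4\log g$, and
$$p\ell\le4g\log w\,(w/g^2+2)\le16w(\log g)/g+8w=O(w).$$

*Coordinates.* There are three groups of $g$ *blocks*, and each block has $w$ coordinates. An *address* selects one block from each group. Each of the $g^3$ addresses has a *sheet* of $5p$ *registers*, and each register has $\ell-1$ coordinates. The value of a register, in $\mathbb Z_\ell$, is the position of its first 1, or 0 if it has none. Prescribing this value defines a cube of width less than $\ell$.

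*Main cubes.* Fix an injection $\phi:\{1,\dots,w\}^{3g-3}\to\mathbb Z_\ell^p$. Choose an address $\alpha$, a list $P$ of one position in each block not selected by $\alpha$, and vectors $u\in\mathbb Z_\ell^p$ and $v\in\mathbb Z_\ell^{3p}$. The corresponding *main cube* prescribes that:

- the three blocks selected by $\alpha$ are entirely 0;
- the positions in $P$ hold 1;
- the registers of sheet $\alpha$ have the values $(u,\,u+\phi(P),\,v)$.

Two main cubes with different addresses clash in a block that only one of them selects. Two with the same address clash on its sheet. There are $R_1=g^3w^{3g-3}\ell^{4p}$ main cubes, each of width at most $3w+3g+5p\ell=O(w)$.

*Remaining cubes.* The following decision tree tests whether a vector extends a main cube.

1. Read each block up to its first 1. Reject unless exactly one block of each group is entirely 0.
2. Read the first $2p$ registers of the sheet so addressed, each up to its first 1. Reject unless their values have the form $(u,u+\phi(P))$.
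3. Read the positions in $P$, and reject at the first 0.

Add the rejecting paths as *extra cubes*. The family is now total, and its cubes still clash pairwise. The number of extra cubes is at most
$$3g(w+1)^{3g}\ell^{2p}\le3g\ell^{4p}\le3R_1/g^2,$$
and each has width $O(gw)$. So the number $R$ of cubes satisfies $R_1\le R\le2R_1$ and $\log R=\Theta(g\log w)$, and the size is $O(Rw)$. Obtain the rows by extending each cube with zeros.

*Depth of the main rows.* Fix a tree for the main rows, and put $t=\lfloor gw/10\rfloor$. We generate a uniform main row $r$ in two steps. First, let $z$ have one independent, uniformly placed 1 in each of the $3g$ blocks, and zeros elsewhere. Then choose $\alpha,u,v$ uniformly, erase the three ones in the blocks selected by $\alpha$, and fill in sheet $\alpha$.

Consider the first $t$ queries made on $z$, or all of them if there are fewer. A query to a block that has received fewer than $w/2$ earlier queries finds its 1 with conditional probability at most $2/w$. At most $2t/w$ blocks ever receive $w/2$ or more queries. Hence the expected number of ones found is at most $4t/w$.

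These queries depend only on $z$. A 1 that they find is erased with probability $1/g$. Given $z$ and $\alpha$, each single register of sheet $\alpha$ is uniform. So a queried sheet coordinate is 1 in $r$ with probability $1/(g^3\ell)\le1/(gw)$. Altogether, $r$ differs from $z$ on one of these queries with probability at most
$$\frac{4t}{gw}+\frac t{gw}\le\frac12.$$

If they do not differ and $r$ has depth at most $t$, then $r$ is the row at the leaf reached by $z$. Given $z$, this has probability at most $\ell^{-4p}\le1/16$, because a main row determines $u$ and $v$. Thus at least $7/16$ of the main rows have depth greater than $gw/10$.

A tree for all the rows prunes to one for the main rows, so its size is $\Omega(Rgw)$. There are $O(w^4)$ coordinates, and Lemma 4.2 b/ completes the proof. □

## 7 Consequences and Open Problems

We can now answer the question of the Introduction.

**Corollary 7.1** *The gap between discrimination trees and packs is $\Theta(n)$ for the number of examples, $\Theta(\log n)$ for width, and $\Theta(\log n/\log\log n)$ for size. The first is attained over two letters, and the others over three.*

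*Proof.* The first statement is Theorem 3.1 with the remark preceding it. For the other upper bounds, use Theorems 4.4 and 4.5, noting that optimal packs have width at most $n$ and size at most $n^2$. Pairwise clashing cubes satisfy $\sum_s2^{-|E_s|}\le1$. By convexity, a pack with $n$ components has size at least $n\log n$, so $\log w\ge\log\log n$ in Theorem 4.5. The lower bounds follow from the remark after Theorem 5.3, and from Theorem 6.1 with $w=g^2$. □

A learner also pays for checking closure. If $sx$ reaches the state of the access string $s'$, for a letter $x$, the check uses the words $sxe$ with $e\in E_{s'}$. Call these the *closure words*. The gap in size persists when we count them, even without repetitions. We state this for prefix-closed sets of access strings, which is what one obtains by starting from $\lambda$ and appending letters.

**Corollary 7.2** *For all large $n$, some language over four letters, with at most $n$ states, has a complete pack with the following property. If $B$ is the number of its examples and closure words, then every complete tree with prefix-closed access strings has $\Omega(B\log n/\log\log n)$ distinct closure words.*

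*Proof.* Take the automaton of Theorem 6.1 with $w=g^2$ and $g=\Theta(\log n/\log\log n)$, having $n'\le n$ states. Add a letter $d$ that loops at every state. Each state $p_s$ or $q_{s,j}$ has at most three incoming transitions, and the other components have $O(\log w)$ words. So $B=O(n'w)$.

No word in a prefix-closed set of access strings contains $d$, since $u$ and $ud$ reach the same state. The closure words $sde$, with $e\in E_s$, are then all distinct, and their number is the size of the tree. This is $\Omega(n'gw)$, because erasing $d$ from the experiments gives a tree for the original language. □

The main case that we do not settle is the width of total packs.

**Corollary 7.3** *If only total packs are allowed, the gap for width is $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log\log n)$.*

*Proof.* Hegedűs [Heg95] proves the following. Suppose that for every vector $z$ there is a set of at most $w$ coordinates, where $w\ge2$, on which at most one of $n$ given rows agrees with $z$. Then the rows have a tree of depth $O(w\log n/\log w)$. In a total pack, the domain of the cube extended by $z$ is such a set. Since $w\ge\log n$, the upper bound follows.

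For the lower bound, take $g$ copies of the abstract pack of Section 6, with $w=g^2$, on disjoint coordinates. Form all products of $g$ main cubes. Add, for each $i\le g$, all products of main cubes from the first $i-1$ copies with an extra cube from copy $i$. Extend the cubes by zeros. This is a total pack of width $O(gw)$ with $2^{\Theta(g^2\log g)}$ rows.

Its rows include all $g$-tuples of main rows. Separating the main rows of one copy takes depth at least $gw/10$. An adversary can answer each query so that the depth still needed in the copy concerned drops by at most one. So every tree has depth at least $g^2w/10$, and the ratio is $\Omega(g)$. Apply Lemma 4.2 b/. □

Two further problems remain. One is the leading constant in Theorem 4.5. The other concerns closure. The pack of Theorem 3.1 has quadratically many closure words, so it does not by itself give a learner that uses linearly many queries. We do not know whether packs can be polynomially smaller than trees when examples and closure words are counted together.
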